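# Lower Bounds for Fixed Sparse Regular Splittings in Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds are proved for the projected and potential reduction iterations generated by a fixed regular splitting $H=H_1+H_2$ for a nonconvex quadratic program with box constraints. For every small $\epsilon$ we construct a problem with $n=O(\log\frac1\epsilon)$ variables and an interior starting point. From this point both iterations need $\epsilon^{-2}/\mathrm{polylog}\frac1\epsilon$ steps to reach an $\epsilon$-minimum or $\epsilon$-KKT solution whenever $H_1$ has at most $c_0n^2$ nonzero entries, where $c_0>0$ is an absolute constant. For diagonal $H_1$ with entries $O(\|H\|_\infty)$, such a bound also holds for potential reduction from the analytic center, in polylogarithmic dimension. Hence the bound of order $\frac{n^2}{\epsilon}\log\frac1\epsilon$ stated by Wei is false, and no change of the stopping test restores it. For gradient projection with step $1/\|H\|_2$, the worst case over problems and starting points is $\min\{2^{\Theta(n)}\epsilon^{-1},\epsilon^{-2}\}$ steps, up to factors polynomial in $n$.

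*Key words:* Quadratic programming, Regular splitting, Potential reduction, Gradient projection, Lower bound.

## 1. Introduction

We study the problem
$$QPB:\qquad \min\ q(x)=\tfrac12x^THx+c^Tx\quad\text{s.t. } x\in\Omega=[0,1]^n,$$
where $H$ is symmetric and may be indefinite. The accuracy $\epsilon$ is measured relative to the range of $q$ on $\Omega$, so additive constants in $q$ are ignored.

A splitting method replaces $H$ in each subproblem by a simpler matrix $H_1$. Gradient projection, the projected Jacobi method and their preconditioned forms are examples. Luo and Tseng [8] proved linear convergence for regular splittings without convexity, with constants depending on the instance. The standard uniform bounds for gradient methods are of order $\epsilon^{-2}$ [7,10]. Ye's potential reduction algorithm [13] needs only $\mathrm{poly}(n)\frac1\epsilon\log\frac1\epsilon$ steps, but its subproblems contain all of $H$. Wei [12] stated a bound of the same order for every regular splitting, including diagonal ones.

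The lower bounds known to us do not decide whether a cheap splitting can achieve this order. The examples of [2,3] are not quadratic. Hamaguchi, Marumo and Takeda [6] proved an $\Omega(\epsilon^{-2})$ gradient-oracle bound for the Euclidean KKT residual of a quadratic on a polytope. Since $n+1$ gradients determine $H$ and $c$, such a bound requires $n=\Omega(\epsilon^{-2})$ and is compatible with $\mathrm{poly}(n)/\epsilon$ steps. The CLS-completeness theorem of [5] is evidence against a dependence polynomial in $\log\frac1\epsilon$, but does not determine a power of $\epsilon$.

In this paper we show that sparse splittings cannot improve on the exponent 2.

- From a suitable starting point, every fixed regular splitting with at most $c_0n^2$ nonzero entries needs $\epsilon^{-2}/\mathrm{poly}(n)$ steps on one problem with $n=O(\log\frac1\epsilon)$. The same is true for any prescribed polynomial family with $c_0n^2$ parameters and degree at most $n$ (Theorem 4.2).
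- For diagonal splittings with entries $O(\|H\|_\infty)$, potential reduction is this slow even from the analytic center, with $n=\mathrm{polylog}\frac1\epsilon$ (Theorem 4.3).
- The exponent 2, the order $n^2$ of the sparsity, and the order $\log\frac1\epsilon$ of the dimension in the first result are all best possible (Section 5).

Splittings that change during the run and methods with momentum are not covered. We have not tried to reduce the logarithmic factors.

The example is a binary counter. Exponentially long paths in discrete local search are classical [9], and counters are used to produce them in [4]. Here the path must in addition have length nearly $1/\epsilon$ and contain no $\epsilon$-KKT point, even a fractional one. To handle all sparse splittings at once we count sign patterns [11], as in [1].

## 2. Regular splitting algorithms

This section defines the two iterations and proves the descent property on which the lower bounds rest. Let $e$ be the vector of ones. Let $l_e,u_e$ be the minimum and maximum of $q$ on $\Omega$, and assume $R=u_e-l_e>0$.

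**Definition 1.** The splitting $H=H_1+H_2$ is *regular* if $P=H_1+H_1^T-H$, the symmetric part of $H_1-H_2$, is positive definite. We write $\|d\|_P^2=d^TPd$.

**Definition 2.** A point $x\in\Omega$ is an *$\epsilon$-minimum solution* if $q(x)-l_e\le\epsilon R$. It is an *$\epsilon$-KKT solution* if
$$\mathrm{gap}_q(x):=\max_{x'\in\Omega}\nabla q(x)^T(x-x')\le\epsilon R .$$
A point of either kind is called an *$\epsilon$-solution*.

The gap is the least value of $x^Ty+(e-x)^Tz$ over $y,z\ge0$ with $\nabla q(x)=y-z$. This is the notion used in [12,13], with the multipliers attached to their proper constraints.

As in [12], fix $w<l_e$ with $q(e/2)-w\le2nR$. At an interior point $x$ put
$$N=\frac{4n(2n+\sqrt n)}\epsilon,\quad \mu=\frac{q(x)-w}N,\quad b(x)=-\sum_i\log\big(4x_i(1-x_i)\big),\quad Z=\nabla^2b(x).$$
Each algorithm uses one regular splitting throughout and repeatedly replaces $x$ by $x+d$.

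**Algorithm I (potential reduction).** Choose $d$ and $\lambda\ge3\mu$ such that
$$(H_1+\lambda Z)d=-\nabla q(x)-\mu\nabla b(x),\qquad d^TZd\le\tfrac1{16},\qquad d^T(H_1+\lambda Z)d\ge0, \tag{2.1}$$
where $\lambda=3\mu$ unless $d^TZd=\frac1{16}$.

**Algorithm II (projection).** Choose $d$ such that $x+d\in\Omega$, $d^TH_1d\ge0$, and
$$(\nabla q(x)+H_1d)^T(x'-x-d)\ge0\quad\text{for all }x'\in\Omega. \tag{2.2}$$

The lower bounds hold for every admissible choice of steps. For $H_1=hI$, Algorithm II is gradient projection with step $1/h$. For symmetric $H_1$, a solution of (2.1) is obtained by solving the ellipsoid subproblem of [12] with Hessian $H_1+3\mu Z$.

Every step accepted by Algorithm A of [12] is a step of Algorithm I. The difference is that Algorithm A stops once its multiplier is at most $3\mu$. This test is invalid, because Lemma 3.3 of [12] treats $H_1x^{k+1}+H_2x^k+c$ as $\nabla q(x^{k+1})$.

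**Proposition 1.** Let $q=\frac12(x_1-x_2)^2-\frac1{32}(x_1+x_2)$ and $\epsilon\le\frac1{20}$. For every diagonal regular splitting, Algorithm A of [12] stops at $x^0=e/2$, and neither $x^0$ nor $x^0+d$ is an $\epsilon$-solution.

*Proof.* The diagonal entries of $H_1$ satisfy $h_i>\frac12$, and $Z=8I$. So $d_i=1/(32h_i)<\frac1{16}$ solves the subproblem with multiplier zero, and the algorithm stops. At both points $q-l_e\ge\frac7{256}$, while $R=\frac{17}{32}$. By convexity, $\mathrm{gap}_q\ge q-l_e>R/20$. ∎

Algorithm I continues past this test, and the question is how long it must run. Define $G=(q-w)\exp(b/N)$ for Algorithm I and $G=q-w$ for Algorithm II. Since $b\ge0$, $q-w\le3nR$ and $N\ge8n^2/\epsilon$, we have
$$q\le w+G,\qquad\text{and}\qquad w+G\le q+\epsilon Rb/n\quad\text{if } b\le N. \tag{2.3}$$

**Proposition 2.** Every step of either algorithm satisfies
$$G(x+\tau d)\le G(x)-\tfrac12\tau^2\|d\|_P^2\qquad(0\le\tau\le1).$$
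A step of Algorithm I with $d^TZd=\frac1{16}$ also satisfies $G(x+d)\le \exp(-\frac1{8N})\,G(x)$.

*Proof.* For Algorithm II, (2.2) with $x'=x$ gives $\tau\nabla q(x)^Td\le-\tau^2d^TH_1d$, and the assertion follows.

For Algorithm I, use $-\log(1+s)\le-s+\frac23s^2$ for $|s|\le\frac14$. Write $q_\tau,b_\tau$ for the values at $x+\tau d$. Then (2.1) gives
$$q_\tau-q_0+\mu(b_\tau-b_0)\le-\tau^2\big(\tfrac12\|d\|_P^2+2\mu\, d^TZd\big).$$
Since $\mu=(q_0-w)/N$, it follows that
$$q_\tau-w\le(q_0-w)\exp\Big(-\frac{b_\tau-b_0+2\tau^2d^TZd}N\Big)-\tfrac12\tau^2\|d\|_P^2 .$$
Multiplying by $\exp(b_\tau/N)\ge1$ proves both assertions. ∎

## 3. Constructing a quadratic counter

This section builds a quadratic in $O(m)$ variables with a valley of length at least of order $2^m$, along which the gap is at least $2^{-m}/\mathrm{poly}(m)$. Throughout, $m$ is a sufficiently large odd integer, and
$$\delta=m^{-7},\qquad\theta=\frac{2^{-m}}{2m},\qquad\alpha=2^{-m}m^{-11},\qquad\gamma=\frac{\delta\alpha}{100}.$$
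Note that $m^2\alpha=o(\delta\theta)$.

**Words.** A *word* $\sigma$ assigns a symbol $(s_j,c_j,p_j)\in\{0,1\}^3$ to each cell $j=0,\dots,m-1$, subject to $c_0=1$ and $s_{m-1}c_{m-1}=0$. The three bits are a digit, a carry and a pointer. Its value is $\mathrm{val}\,\sigma=\sum_j2^j(s_j+c_j)$. Its successor $\sigma^+$ has $c_0^+=1$ and
$$s_j^+=s_j+c_j \bmod 2,\qquad c_j^+=s_{j-1}c_{j-1}\ \ (j\ge1),\qquad p_j^+=p_{(j-1)\bmod m}. \tag{3.1}$$
Thus $\mathrm{val}\,\sigma^+=\mathrm{val}\,\sigma+1$, and $\sigma^+$ is a word if this value is below $2^m$.

**Registers.** There are four registers, indexed by $t$ modulo 4. Each has a variable $\xi_u\in[0,1]$ for every cell and every symbol allowed in that cell, which makes $8m-6$ variables. Two distinct variables *conflict* in any of the following cases:

- They lie in the same cell of one register.
- They lie in registers $t$ and $t+2$.
- They lie in registers $t$ and $t+1$, and their symbols violate an equation in (3.1).

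Each equation in (3.1) involves one cell of $\sigma$ and one of $\sigma^+$. So if $\sigma$ is placed in register $t$, a variable of register $t+1$ conflicts with no variable of $\sigma$ exactly when it belongs to $\sigma^+$.

Let $O_{t,j}$ be the sum, or *mass*, of the variables in cell $j$ of register $t$. Let $S_{t,j}$ and $C_{t,j}$ be the masses of those with $s=1$ and with $c=1$. Put $o_t=\frac1m\sum_{j=0}^{m-1}O_{t,j}$, $O_{t,-1}=o_t$ and $C_{t,m}=0$. Define
$$\Phi=16\sum_{\{u,u'\}\text{ in conflict}}\xi_u\xi_{u'}+(1-o_0-o_2)(1-o_1-o_3),$$
$$2^mV=\sum_{t}\sum_{j=0}^{m-1}2^j\big[S_{t,j}(1-O_{t-1,j})+C_{t,j}(1-O_{t-1,j-1})\big]+\tfrac12\sum_to_to_{t+1}.$$
The penalty $\Phi$ permits the following motion: with $\sigma$ in register $t$, erase register $t-1$ and then write $\sigma^+$ in register $t+1$. The function $V$ measures progress.

If $u$ lies in register $t$ and cell $j$ and has symbol $(s,c,p)$, then
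$$\begin{aligned}2^m\partial_uV={}&2^js(1-O_{t-1,j})+2^jc(1-O_{t-1,j-1})\\&-2^jS_{t+1,j}-2^{j+1}C_{t+1,j+1}-\frac{C_{t+1,0}}m+\frac{o_{t-1}+o_{t+1}}{2m}.\end{aligned} \tag{3.2}$$

Call $\xi$ *clean* for $(t,\sigma)$ if the variables of $\sigma$ in register $t$ equal 1 and all variables in conflict with them equal 0. The remaining variables lie in registers $t\pm1$ and are called *free*. At a clean point, (3.1) and (3.2) give
$$\partial_uV=\pm\theta\ \text{ for free $u$ in register }t\pm1,\qquad 2^mV=\mathrm{val}\,\sigma+\tfrac12(o_{t+1}-o_{t-1}). \tag{3.3}$$

**Ramps.** The function $\Phi-\delta V$ is not yet sufficient, because its gap falls to about the square of its slope just before each corner of the valley. We therefore add eight groups of variables, called *ramps*, which pull a point into the corner it is approaching. For each $t$ take $y_{t,k},y'_{t,k}\in[0,1]$, $1\le k\le2m$, and put
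$$v_t=\sum_k2^{-k}y_{t,k},\qquad v_t'=\sum_k2^{-k}y'_{t,k},$$
$$\begin{aligned}\Psi=v_0v_2+v_1v_3+\sum_t\Big[&v_to_t+v'_t(1-o_t)+v'_tv'_{t+1}\\&+\alpha(2o_{t-1}-1)\sum_ky_{t,k}+\alpha(2o_{t+1}-1)\sum_ky'_{t,k}\Big].\end{aligned}$$
Writing $y$ for all the ramp variables, we define the counter by
$$f(\xi,y)=\Phi+\delta(\Psi-V).$$

On the box, $V$, $\Psi$ and their first and second partial derivatives are $O(1)$. The function $\Phi$ and its first and second partial derivatives are $O(m^2)$, $O(m)$ and $O(1)$, respectively. There is a word of value $2^m$. Placing it in one register and setting all other variables to zero shows that $\min f\le-\delta$.

Let $T$ be the part of the box where $\Phi\le m^{-6}$. Call register $t$ *full* if $o_t\ge1-m^{-2}$.

**Lemma 3.1.** On the box, $\Phi\ge0$. At every point of $T$ the following hold.

(i) Some register is full, and registers $t$ and $t+2$ are not both full.

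(ii) If register $t$ is full, there is a unique word $\sigma$ whose variables there are all at least $\frac12$. We say that $t$ *holds* $\sigma$. Then $\xi$ is within $\ell_1$-distance $O(1/m)$ of a clean point for $(t,\sigma)$.

(iii) If $t$ holds $\sigma$ and $t+1$ is full, then $t+1$ holds $\sigma^+$.

(iv) If $t$ holds $\sigma$, then $f\ge-\delta\,(2^{-m}\mathrm{val}\,\sigma+O(1/m))$.

*Proof.* At a vertex, the last product in $\Phi$ is at least $-15$, and it is nonnegative if no two conflicting variables equal 1. Hence
$$\Phi\ge\sum_{\text{conflicts}}\xi_u\xi_{u'}$$
at the vertices. By multilinearity this holds on the whole box.

On $T$ it follows that $\min(o_t,o_{t+2})\le m^{-4}$. Moreover, one factor of the last product in $\Phi$ is at most $m^{-3}$. This proves (i).

In each cell, all variables except the largest are at most $m^{-3}$. So in a full register the largest variables of the cells have mass $m-O(1/m)$, and the variables in conflict with them have mass at most $2m^{-6}$. This proves (ii) and (iii).

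Finally, every $o_t$ is at most $1+7m^{-3}$, so $\Psi\ge-O(m^{-3})$. Now (iv) follows from (ii) and (3.3). ∎

Call a point of $T$ *early* if some register holds a word of value at most $2^{m-1}$.

**Lemma 3.2.** At every early point, $f\ge-\frac23\delta$ and $\mathrm{gap}_f\ge\gamma$.

*Proof.* The first inequality follows from Lemma 3.1(iv). Suppose that $\mathrm{gap}_f<\gamma$. Then moving any set of variables to bounds lowers the linearization of $f$ by less than $\gamma$.

For $u$ in any register $t$, let $N_u$ be the mass in conflict with $u$. Then
$$\partial_uf=16N_u-\frac{1-o_{t-1}-o_{t+1}}m+\delta\Big(\frac{v_t-v'_t}m-\partial_uV\Big)+O(\delta\alpha). \tag{3.4}$$
The derivative in the $k$th variable of a ramp with value $v$ is
$$\delta\,[\,2^{-k}a+\alpha(2o-1)\,],\qquad (a,o)=\begin{cases}(o_t+v_{t+2},\ o_{t-1})&\text{for }v_t,\\(1-o_t+v'_{t-1}+v'_{t+1},\ o_{t+1})&\text{for }v'_t.\end{cases} \tag{3.5}$$
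We record three consequences.

(A) If $N_u\ge\frac18$ then $\partial_uf\ge1$, so all such variables together have mass at most $\gamma$. Hence every $O_{t,j}$ is at most $1+\gamma$. Also, if $o_t\ge\frac18$, then register $t+2$ has mass at most $\gamma$.

(B) Every ramp satisfies $va\le3m\alpha$. This follows by moving its variables to 0.

(C) A ramp with $o\le\frac14$ and $a\ge\alpha$ satisfies $va\ge\alpha/16$. Indeed, $a\le3$, so some $k\le2m$ has $\alpha/8<2^{-k}a\le\alpha/4$. The $k$th variable then has derivative at most $-\delta\alpha/4$, so its value is at least $\frac12$.

By Lemma 3.1 we can fix a register $t$ that holds a word $\sigma$ of value at most $2^{m-1}+1$, with $t+1$ not full. Put $D=\sum_{u\in\sigma}(1-\xi_u)$. By (A), the mass in conflict with $\sigma$ is at most $\gamma$. In particular $|1-o_t-D/m|\le\gamma$.

For $u$ in register $t\pm1$, the derivative $\partial_uV$ depends only on registers $t$ and $t+2$. So for free $u$ in register $t\pm1$, (3.3) and (3.4) give
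$$\partial_uf=16N_u+\frac{\delta(v_{t\pm1}-v'_{t\pm1})}m\mp\delta\theta+O(D+\alpha). \tag{3.6}$$
We claim that
$$D+m\,o_{t-1}+v_{t+1}=O(m^2\alpha). \tag{3.7}$$

*Case 1: $o_{t+1}\ge\frac18$.* By (A) and (B), $mo_{t-1}\le\gamma$ and $v_{t+1}\le24m\alpha$. Since $t+1$ is not full, (3.4) gives $\partial_uf\le-\frac12m^{-3}$ for $u\in\sigma$. Thus $D\le2m^3\gamma$, and (3.7) holds.

*Case 2: $o_{t+1}<\frac18$.* We first show that
$$\partial_uf\le-\delta v'_t/m\qquad(u\in\sigma). \tag{3.8}$$
If $o_{t-1}\le\frac12$, then $\partial_uf\le-\frac3{8m}+O(\delta)$, which suffices. If $o_{t-1}>\frac12$, register $t+1$ has mass at most $\gamma$, and (3.2) and (A) give $\partial_uV\ge\theta/2-O(\gamma)$. Also $v_t\le4m\alpha$ by (B). Hence
$$\partial_uf\le-\delta v'_t/m-\delta\theta/2+O(\alpha),$$
which proves (3.8).

By (3.5) and (A), the derivative in $y'_{t-1,k}$ is at least $\delta2^{-k}v'_t$. Move these variables to 0 and those of $\sigma$ to 1. With $\bar a=D/m+v'_{t-1}$, we obtain
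$$v'_t\,\bar a<\alpha/100 .$$
By (B), $v'_{t+1}\le4m\alpha$. So the coefficient $a$ of the ramp $v'_t$ lies between $\bar a-\gamma$ and $\bar a+5m\alpha$. If $\bar a\ge5m\alpha$, then $\alpha\le a\le2\bar a$, and (C) gives $v'_t\bar a\ge\alpha/32$, a contradiction. Therefore
$$D\le5m^2\alpha,\qquad v'_{t-1}\le5m\alpha .$$

Every $u$ in register $t-1$ now has $\partial_uf\ge\delta v_{t-1}/m$. This follows from (3.6) if $u$ is free, and from (A) otherwise. The derivative in $y_{t+1,k}$ is at least $\delta2^{-k}v_{t-1}$. Moving all these variables to 0 gives
$$v_{t-1}(o_{t-1}+v_{t+1})<\alpha/100 .$$
Since $o_{t-2}\le\gamma$, applying (C) to the ramp $v_{t-1}$ forces $o_{t-1}+v_{t+1}<\alpha$. This proves (3.7).

Finally, let $u$ be a variable of $\sigma^+$ in register $t+1$. A variable in conflict with $u$ either lies in register $t-1$ or is in conflict with $\sigma$. So $N_u\le mo_{t-1}+\gamma$, and (3.6) and (3.7) give $\partial_uf\le-\delta\theta/2$. Since $t+1$ is not full, $\sum_{u\in\sigma^+}(1-\xi_u)>1/m$. Thus $\mathrm{gap}_f\ge\delta\theta/(2m)>\gamma$, a contradiction. ∎

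Let $\sigma^1$ be the word of value 1 whose only nonzero pointer is $p_1$. Let $\sigma^2,\sigma^3,\dots$ be its successors. The pointer of $\sigma^l$ is in cell $l\bmod m$.

**Lemma 3.3.** Suppose a continuous path in $T$ starts where register 1 holds $\sigma^1$ and ends at a point that is not early. Then it passes in order through points $\bar x_l$, $1\le l\le2^{m-1}$, at which register $l$ holds $\sigma^l$ and register $l+1$ holds $\sigma^{l+1}$.

*Proof.* The sets $T(t,\sigma)\subset T$ on which $t$ holds $\sigma$ form a finite closed cover of $T$. Let $E_l$ be the union of those whose pair reaches $(l,\sigma^l)$ under zero or more applications of $(t,\sigma)\mapsto(t+1,\sigma^+)$. Let $F_l$ be the union of the others. By Lemma 3.1(i) and (iii),
$$E_l\cap F_l\subset T(l,\sigma^l)\cap T(l+1,\sigma^{l+1})\subset E_{l+1}.$$
The path starts in $E_1$. It ends outside $E_l$ for every $l\le2^{m-1}$, since these sets consist of early points. By connectedness it meets $E_1\cap F_1$, afterwards $E_2\cap F_2$, and so on. ∎

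## 4. Complexity lower bounds for the algorithms

This section adds a convex term that makes the valley long in the norm $\|\cdot\|_P$, for all the splittings under consideration at once.

**Definition 3.** An *$r$-parameter family* is a union of at most $n^{2r}$ sets, each the image of a polynomial map $\mathbb R^r\to\mathbb R^{n\times n}$ of degree at most $n$.

The matrices with at most $r$ nonzero entries form such a family. So do sparse plus low-rank matrices, Toeplitz matrices and products of two sparse factors, with their usual parameter counts.

Let $(\Pi\xi)_j$ be the mass of the variables with $p=1$ in cell $j$ of register 0. Let $\mathcal A$ be the set of $m\times m$ matrices with entries in $\{\frac{i}{8m^2}:i=m+1,\dots,2m\}$. For $A\in\mathcal A$, the vector $A\Pi\xi$ always lies in $[0,1]^m$. For $0<\kappa\le1$ define
$$q_A(x)=\kappa f(\xi,y)+B(x),\qquad B(x)=\|z-A\Pi\xi\|^2,\qquad x=(\xi,y,z),$$
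with $z\in[0,1]^m$. There are $n=49m-24$ variables, and $R=O(m^2)$. We write $\Pi x$ for $\Pi\xi$, and apply the terms of Section 3 to $x$ through $(\xi,y)$.

For a comparison point $x'=(\xi',y',A\Pi\xi')$ we have $\nabla B(x)^T(x-x')=2B(x)\ge0$. So Lemma 3.2 gives
$$\mathrm{gap}_{q_A}\ge\kappa\gamma,\qquad q_A-l_e\ge\kappa\delta/3\qquad\text{at early points.} \tag{4.1}$$

If $q_A\le\kappa\delta$, then $\Phi=O(\delta)$ and $B=O(\delta)$, so the point lies in $T$. Consider a path in this level set to which Lemma 3.3 applies. For $l$ divisible by 4, put $d_l=\bar x_l-\bar x_{l+2}$. Lemma 3.1(ii) gives
$$\|\Pi d_l-e_{l\bmod m}\|_1=O(1/m),\qquad B(d_l)=O(m^{-7}), \tag{4.2}$$
where $e_j$ is the unit vector of cell $j$.

For a matrix $H_1$ put $Q=H_1+H_1^T-\kappa\nabla_x^2f$, which does not involve $A$. If $Q$ is positive definite, the minimizer of $d^TQd$ subject to $\Pi d=\pi$ is linear in $\pi$. Write its $z$-part as $\hat A\pi$. We say that $H_1$ *encodes* $A$ if $Q$ is positive definite and $|\hat A_{ij}-A_{ij}|<1/(16m^2)$ for all $i,j$.

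**Lemma 4.1.** For every $r$-parameter family with $1\le r\le m^2/20$, some $A\in\mathcal A$ is encoded by no member of the family.

*Proof.* Warren's theorem [11] states that $M\ge r$ real polynomials of degree at most $k$ in $r$ variables take at most $(4\mathrm e\,kM/r)^r$ sign patterns with no zero entry, where $\mathrm e=\exp(1)$.

Consider one polynomial map of the family. Since $\Pi$ is onto, the matrix $\begin{pmatrix}Q&\Pi^T\\ \Pi&0\end{pmatrix}$ is nonsingular when $Q$ is positive definite. By Cramer's rule, $\hat A_{ij}=g_{ij}/g_0$ for polynomials of degree at most $2n^2$ in the parameters.

An encoded $A$ is determined by the nonzero signs of the polynomials $g_0(g_{ij}-\tau g_0)$, where $\tau$ runs over the $m-1$ midpoints between consecutive permitted entries. So one map encodes at most $(16\mathrm e\,n^2m^3)^r\le n^{6r}$ matrices. The whole family encodes at most
$$n^{8r}\le m^{16r}<m^{m^2}=|\mathcal A|$$
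matrices. ∎

**Theorem 4.2.** Let $m$ be odd and larger than an absolute constant, let $n=49m-24$, and let $0<\epsilon\le2^{-m}m^{-21}$. For every $r$-parameter family with $1\le r\le m^2/20$, there are a QPB problem in $n$ variables and an interior point $x^0$ with the following property. For every regular splitting with $H_1$ in the family, Algorithms I and II started at $x^0$ need at least
$$\frac{2^m}{m^{23}\,\epsilon}$$
steps to reach an $\epsilon$-solution. For a given small $\epsilon$, the largest admissible $m$ gives $n=O(\log\frac1\epsilon)$ and $\Omega(\epsilon^{-2}/n^{44})$ steps.

*Proof.* Take $\kappa=2^mm^{21}\epsilon$, choose $A$ by Lemma 4.1, and let $q=q_A$. Then $\epsilon R=o(\kappa\gamma)$. By (4.1), no early point is an $\epsilon$-solution.

Let $x^*$ be the vertex with $\sigma^1$ in register 1 and all other variables zero. To obtain $x^0$, move each $\xi$- and $y$-coordinate of $x^*$ inward by $m^{-10}$ and set $z=A\Pi\xi$. Then $q(x^0)=O(\kappa m^{-8})$ and $b(x^0)=O(n\log m)$. So $w+G(x^0)\le\kappa\delta$ by (2.3).

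By Proposition 2, the polygon through the iterates stays in $\{q\le\kappa\delta\}$. Since $l_e\ge-O(\kappa\delta)$, the same proposition gives
$$\sum_i\|x^{i+1}-x^i\|_P^2=O(\kappa\delta). \tag{4.3}$$
Suppose that the first $k$ segments of the polygon contain an $\epsilon$-solution. Then Lemma 3.3 applies.

Take any $m$ consecutive multiples $l$ of 4 with $4\le l\le2^{m-1}-2$. We claim that one of them has $\|d_l\|_P>m^{-3}$. Suppose not. For all $d$,
$$d^TQd=\|d\|_P^2+2B(d).$$
So $Q$ is positive definite, and $d_l^TQd_l\le2m^{-6}$ by (4.2). Let $\hat d$ minimize $d^TQd$ subject to $\Pi d=\Pi d_l$. Then
$$2\|(\hat A-A)\Pi d_l\|^2=2B(\hat d)\le\hat d^TQ\hat d\le2m^{-6}.$$

Since $m$ is odd, these $l$ cover all residues modulo $m$. By (4.2), the largest column norm $\nu$ of $\hat A-A$ satisfies $\nu\le m^{-3}+O(\nu/m)$. Hence $\nu\le2m^{-3}$, so $H_1$ encodes $A$. This contradiction proves the claim.

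There are at least $2^m/(9m)$ disjoint groups of this kind, and they correspond to successive parts of the polygon. The first $k$ segments therefore have $P$-length at least $2^m/(9m^4)$. By (4.3) and the Cauchy–Schwarz inequality,
$$\frac{4^m}{81m^8}\le k\cdot O(\kappa m^{-7}).$$
Thus $k=\Omega(2^m/(m^{22}\epsilon))$, which proves the theorem. ∎

The algorithm of [12] starts at the analytic center. To treat this case we add a force that draws the iterates to $x^*$, and a slow timer that later removes it. Below, $\|H\|_\infty$ is the largest absolute row sum. The hypothesis covers the usual choices of $H_1$ based on the spectral norm or on diagonal dominance.

**Theorem 4.3.** Fix $K\ge1$. For every sufficiently small $\epsilon$ there is a QPB problem with $n=\mathrm{polylog}\frac1\epsilon$ variables and the following property. For every regular splitting with $H_1=\mathrm{diag}(h_i)$ and $h_i\le K\|H\|_\infty$, Algorithm I started at $e/2$ needs $\epsilon^{-2}/\mathrm{polylog}\frac1\epsilon$ steps to reach an $\epsilon$-solution.

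*Proof.* Constants may now depend on $K$. Let $m$ be the largest odd integer with $\epsilon\le2^{-m}m^{-91}$. Take $\kappa=1$ and any $A\in\mathcal A$. Reflect the coordinates of $x$ that equal 1 at $x^*$, so that $x^*=0$. Add $m^{60}$ pairs of timer variables $\zeta_j,\zeta'_j\in[0,1]$, with overall mean $\bar\zeta$, and put
$$q=q_A(x)+(1-\bar\zeta)\Big(m^2e^Tx+\frac\delta4\Big)+\sum_jW_j,\qquad W_j=m^2(\zeta_j-\zeta'_j)^2 .$$
Then $q\ge q_A$, $l_e\le-\delta$ and $R=O(m^{62})$. Hence $\mu\le\epsilon R=O(2^{-m}m^{-29})$. Since $\|H\|_\infty=O(m^2)$, every $h_i$ is $O(m^2)$. Regularity gives $h_i>H_{ii}/2\ge0$, so $h_i>m^2$ for the timer variables.

*First stage.* Put $\eta=m^{-11}$, and let $k_0\le\infty$ be the first index at which $x\le\eta e$. We show by induction that, up to $k_0$, we have $x\le e/2$ and each timer variable has travelled a total distance at most $\eta$. Assume this up to some $k<k_0$, and consider the steps $0,\dots,k$.

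In these steps $\partial q/\partial x_i\ge m^2/5$. By (2.1), every $x_i\ge\eta/2$ decreases, and no $x_i$ changes by more than $x_i/4$. So $x\le e/2$ persists. At each step some $x_i$ exceeds $\eta$, and it decreases by at least
$$\frac{m^2/8}{h_i+2\lambda\eta^{-2}}\ge\frac{\eta^2m^2}{16(m^2+\lambda)} .$$
The quantity $\sum_i\max(x_i,\frac34\eta)$, initially $O(m)$, decreases by at least this amount. Summing over the steps gives
$$\sum\frac1{m^2+\lambda}=O(m^{21}). \tag{4.4}$$

For one timer pair, (2.1) reads $Md=-\nabla W_j-g$. Here $M$ is diagonal with entries at least $m^2+\lambda$, and $\|g\|_\infty=O(m^{-57})$. By regularity, $2M-\nabla^2W_j$ is positive definite. So the change in $W_j$ is
$$-g^Td-\tfrac12d^T(2M-\nabla^2W_j)d\le\|g\|_\infty\|d\|_1 .$$
Initially $W_j=0$. The induction hypothesis therefore gives $W_j=O(m^{-68})$ and $\|\nabla W_j\|_\infty=O(m^{-33})$. By (4.4), each timer variable travels $O(m^{-12})\le\eta$ in these steps. This completes the induction.

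Before $k_0$ we have $\mathrm{gap}_q\ge\eta m^2/5$ and $q\ge q_A(0)=-2^{-m}\delta$. So no $\epsilon$-solution occurs, and we may assume $k_0<\infty$.

These steps also have $\mu\ge\delta/(2N)$. A coordinate $x_i$ decreases only if $\mu(1/x_i-2)<\partial q/\partial x_i=O(m^2)$. Hence $1/x_i=O(m^2N/\delta)$ up to $k_0$, and $b=O(nm)$ at $k_0$. At that index $q\le\delta/4+O(m^{-8})$. By (2.3), $w+G\le\delta$ there.

*Second stage.* From $k_0$ on, the polygon lies in $\{q\le\delta\}$ and satisfies (4.3). It starts where register 1 holds $\sigma^1$.

At an early point, $q-l_e\ge\delta/3$. To bound the gap, move either the timer variables to 1, or $x$ to the comparison point used in (4.1). This gives
$$\mathrm{gap}_q\ge\max\Big\{\frac\delta4(1-\bar\zeta),\ \gamma-49m^3(1-\bar\zeta)\Big\}=\Omega(2^{-m}m^{-28}),$$
which exceeds $\epsilon R$. So Lemma 3.3 applies to any run that reaches an $\epsilon$-solution.

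Two registers are full at $\bar x_l$, so $e^Tx\ge1$ there, and hence $m^2(1-\bar\zeta)=O(\delta)$. Let $i$ be the index of any $z$-variable, and include the timer coordinates in $d_l$. Then $h_i>1$. Together with (4.2), these facts give
$$(d_l)_i\ge\frac1{10m},\qquad (Hd_l)_i=O(\sqrt\delta).$$
Thus $(Pd_l)_i\ge h_i/(10m)$, and
$$\|d_l\|_P^2\ge\frac{(Pd_l)_i^2}{P_{ii}}\ge\frac1{200m^2}.$$
The polygon therefore has $P$-length $\Omega(2^m/m)$. By (4.3) it has $\Omega(4^m)$ segments. Since $2^m=\Omega(\epsilon^{-1}m^{-91})$, the theorem follows. ∎

## 5. Sharpness of the bounds

This section gives the corresponding upper bounds. The order $\epsilon^{-2}$ is standard, and part (iii) is essentially Ye's result [13]. The term $3^n/\epsilon$ uses the principle that nearly critical values occupy a small set, as in [14].

**Theorem 5.1.** Let $h=\|H\|_2>0$.

(i) With $H_1=hI$, Algorithm II reaches an $\epsilon$-KKT solution from any starting point in $O(n\min\{\epsilon^{-2},3^n\epsilon^{-1}\})$ steps.

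(ii) With $H_1=hI$, Algorithm I reaches an $\epsilon$-solution from $e/2$ in $O(\frac{n^2}{\epsilon^2}+\frac{n^2}\epsilon\log\frac{2n}\epsilon)$ steps.

(iii) Let $H_1=\frac12H+\beta I$ with $0<\beta\le\epsilon R/(8n)$, and let $G(x^0)\le2nR$, as holds for $x^0=e/2$. Within $O(\frac{n^2}\epsilon\log\frac{2n}\epsilon)$ steps of Algorithm I, an iterate or the midpoint of a step is an $\epsilon$-solution.

*Proof.* Second differences of $q$ at $e/2$ show that $h\le8R$. For $H_1=hI$ we have $P\succeq hI$.

(i) Put $\rho_k=2h\sqrt n\,\|x^{k+1}-x^k\|$. By (2.2), $\mathrm{gap}_q(x^{k+1})\le\rho_k$. Also,
$$|\nabla q(x^{k+1})^T(x'-x^{k+1})|\le\rho_k$$
for every $x'$ in the smallest face of $\Omega$ containing $x^{k+1}$. Step $k$ lowers $q$ by at least $\rho_k^2/(64nR)$. So $\rho_k\le8\sqrt nR$, and at most $64n/\epsilon^2$ steps have $\rho_k>\epsilon R$.

Now consider the steps with $\rho<\rho_k\le2\rho$ that end in the relative interior of one given face. Since
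$$q(x)-q(x')=\tfrac12(\nabla q(x)+\nabla q(x'))^T(x-x'),$$
the values at their endpoints differ by at most $2\rho$. There are therefore $O(nR/\rho)$ such steps. Summing over the $3^n$ faces and over $\rho=2^i\epsilon R$, $i\ge0$, gives $O(n3^n/\epsilon)$.

(ii) and (iii). We have $G\le2nR$ throughout, so $\mu\le\epsilon R/(4n)$. Until an $\epsilon$-minimum solution is reached, $G>\epsilon R$. By Proposition 2, only $O(N\log\frac{2n}\epsilon)$ of these steps have $d^TZd=\frac1{16}$.

Every other step has $\lambda=3\mu$. Then $\nabla q(x)+H_1d=y-z$, where
$$y_i=\frac\mu{x_i}\Big(1-\frac{3d_i}{x_i}\Big)>0,\qquad z_i=\frac\mu{1-x_i}\Big(1+\frac{3d_i}{1-x_i}\Big)>0 .$$
At $x+\tau d$ with $0\le\tau\le1$, each of the $2n$ complementarity products is at most $\frac74\mu$. Hence
$$\mathrm{gap}_q(x+\tau d)\le\tfrac78\epsilon R+\|(\tau H-H_1)d\|_1 .$$
Taking $\tau=\frac12$ proves (iii).

For (ii), take $\tau=0$. If $x$ is not an $\epsilon$-KKT solution, then $h\|d\|_1>\epsilon R/8$, so $G$ falls by at least $\epsilon^2R/(1024n)$. This happens $O(n^2/\epsilon^2)$ times. ∎

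Parts (i) and (ii) show that the exponent 2 in Section 4 is exact. Part (iii) applies to the starting point of Theorem 4.2, and the proof of that theorem covers midpoints as well as iterates. So the limit of order $n^2$ on the number of parameters cannot be removed.

Finally, given large $n$ and small $\epsilon$, apply Theorem 4.2 with the largest admissible $m$ satisfying $49m-24\le n$, and pad the problem with unused variables. Together with part (i), this shows that gradient projection with step $1/\|H\|_2$ takes
$$\min\{2^{\Theta(n)}\epsilon^{-1},\ \epsilon^{-2}\}$$
steps in the worst case, up to factors polynomial in $n$. Its rate is thus $O(1/\epsilon)$ in every fixed dimension, and a dimension of order $\log\frac1\epsilon$ is necessary and sufficient to force $\epsilon^{-2+o(1)}$ steps.
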